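# Exact Approximation Thresholds for Robust Submodular Maximization with Unknown Scenario Optima

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relative variant of robust submodular maximization seeks a set that maximizes the worst ratio between $m$ monotone submodular functions and their individual optima. These optima are NP-hard to compute, and estimating them first costs a second factor of $1-1/e$. We determine how much of this loss is necessary. Under a cardinality constraint, for every fixed $m$, the polynomial-time approximation threshold is
$$(1-1/e)^2+(1-e^{-1/m})/e.$$
We also find the exact threshold for every enlargement of the budget, for sharper bounds on the optima, and for min–max regret. In particular, the factor $1-1/e$ in the bicriteria algorithm of He and Kempe cannot be improved unless the budget grows linearly in $m$. Under a knapsack constraint, the threshold is $(1-1/e)^2$ for every fixed $m\ge3$. The algorithms use delayed generation of submodular inequalities. The lower bounds hold unconditionally for value oracles, and for explicit sensor placement instances unless NP = RP.

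**Keywords:** robust optimization; regret; submodularity; constraint generation; hardness of approximation

## 1 Introduction

Let $V$ be a set of $n$ elements, and let $f_1,\dots,f_m:2^V\to\mathbb R_+$ be monotone submodular functions, one for each scenario. Given costs $0<a_j\le b$, the feasible sets are $\mathcal X=\{S\subseteq V:a(S)\le b\}$, where $a(S)=\sum_{j\in S}a_j$. Put $k=b/\max_j a_j$, so that unit costs give the cardinality constraint $|S|\le k$. For a positive scaling vector $\alpha$, Huang et al. (2023) study the problem
$$\lambda(\alpha)=\max_{S\in\mathcal X}\ \min_{i\in[m]}\frac{f_i(S)}{\alpha_i}.\tag{1}$$

The choice $\alpha=\mathbf 1$ is the worst-case problem of Krause et al. (2008). The scenario optima $\alpha_i^*=\max_{S\in\mathcal X}f_i(S)$, assumed positive, give the *relative variant* of He and Kempe (2016):
$$r^*=\max_{S\in\mathcal X}r(S),\qquad r(S)=\min_{i\in[m]}\frac{f_i(S)}{\alpha_i^*}.\tag{2}$$
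The third classical criterion of robust optimization (Kouvelis and Yu, 1997) gives the *regret variant*
$$R^*=\min_{S\in\mathcal X}\ \max_{i\in[m]}\big(\alpha_i^*-f_i(S)\big).\tag{3}$$
In sensor placement, Problems (2) and (3) compare a deployment with the best one for the scenario that occurs. Even evaluating their objectives involves $m$ NP-hard problems. Huang et al. (2023) single out this difficulty. They stop those problems early and bound the resulting optimality gap. We ask what it must cost not to know $\alpha^*$.

Write $c=1-1/e$. For one function, the ratio $c$ is achievable (Nemhauser et al., 1978; Sviridenko, 2004) and optimal (Nemhauser and Wolsey, 1978; Feige, 1998). Thus one can compute a vector $u$ with
$$cu\le\alpha^*\le u.\tag{4}$$
For Problem (1) with known $\alpha$ and a cardinality constraint, the ratio $c-\varepsilon$ is achievable for fixed $m$ (Chekuri et al., 2010), and whenever $k$ is large compared with $m$ (Udwani, 2018; Spaeh and Miyauchi, 2025). Substituting $u$ for $\alpha^*$ then gives $c^2-\varepsilon$ for Problem (2). To our knowledge, the threshold was previously known only to lie between $c^2$ and $c$.

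For unrestricted $m$, He and Kempe (2016) show that any useful guarantee requires about $k\ln m$ elements. With $(1+\ln(3m/\varepsilon))k$ elements they obtain $r(S)\ge cr^*-\varepsilon$, where the factor $c$ comes entirely from (4). For regret under interval uncertainty, Lowalekar et al. (2016) give a constraint generation heuristic. Problem (3) has no purely multiplicative approximation, since $R^*=0$ when $m=1$. Following the approach of Ganesh et al. (2020) to network design, we seek guarantees of the form $f_i(S)\ge\delta\alpha_i^*-BR^*$ for all $i$, with $B$ a constant.

Our results allow the output to cost $\beta b$, where $\beta\ge1$, while all benchmarks keep the budget $b$. Let $\Delta_\beta=\{t\in\mathbb R_+^m:\sum_i t_i=\beta\}$, and define
$$\gamma_\sigma(m,\beta)=\sigma(1-e^{-\beta})+(1-\sigma)(1-e^{-\beta/m}),$$
$$\delta(m,\beta)=\max_{t\in\Delta_\beta}\ \min_{i\in[m]}\Big[c\big(1-e^{-(t_i+\dots+t_m)}\big)+(1-c)\big(1-e^{-t_i}\big)\Big].\tag{5}$$
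Under a cardinality constraint, **the thresholds of Problems (2) and (3) are exactly $\gamma_c(m,\beta)$ and $\delta(m,\beta)$.** If a solver supplies bounds $\sigma u\le\alpha^*\le u$ with $\sigma\in[c,1]$, the first threshold becomes exactly $\gamma_\sigma(m,\beta)$. The table lists the values for $\beta=1$. Its first row and its column $m=1$ were known.

| Problem | Constraint | $m=1$ | $m=2$ | $m\to\infty$ |
|---|---|---|---|---|
| Known scaling (1) | cardinality | 0.632 | 0.632 | 0.632 |
| Relative (2) | cardinality | 0.632 | 0.544 | $c^2\approx0.400$ |
| Regret (3) | cardinality | 0.632 | 0.498 | $c^2$ |
| Relative (2) | knapsack | 0.632 | open | $c^2$ for all $m\ge3$ |

Section 2 develops the algorithms (Theorems 1 and 2). Section 3 proves the matching lower bounds (Theorem 3) and treats general knapsack constraints (Theorem 4). Section 4 concludes.

## 2 Models and Methods

Instead of fixing one estimate of $\alpha^*$, we keep $m$ master problems. Master $l$ describes the case in which the optimum of scenario $l$ is large and the others are small. We then mix the $m$ fractional solutions.

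The algorithms are randomized, but their outputs always satisfy the stated guarantees. Expected running times are polynomial in $n$, $m$, $\beta$, $1/\varepsilon$ and the length of the numbers involved. We suppress the errors from evaluating exponentials, which can be made exponentially small.

### 2.1 A Formulation with Several Targets

Call $v\in\mathbb R_+^m$ *attainable* if some $O\in\mathcal X$ has $f_i(O)\ge v_i$ for all $i$. Let $\rho^i_j(S)=f_i(S\cup\{j\})-f_i(S)$, which is zero for $j\in S$. The incidence vector $x$ of such a set $O$ lies in $P=\{x\in[0,1]^n:a\cdot x\le b\}$. It also satisfies the submodular inequalities of Nemhauser and Wolsey (1981),
$$v_i\le f_i(S)+\sum_{j\in V}\rho^i_j(S)x_j\qquad(i\in[m],\ S\subseteq V),\tag{6}$$
because the right-hand side is at least $f_i(S\cup O)$. Let $\operatorname{viol}_i(v,x,S)$ be the positive part of the left-hand side minus the right-hand side.

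Fix targets $v^1,\dots,v^m\in\mathbb R_+^m$ and weights $t\in\mathbb R_+^m$. Let $I\subseteq[m]$ contain each $l$ independently with probability $1-e^{-t_l}$. With $\max\emptyset=0$, define
$$M_i(t)=\mathbb E\max_{l\in I}v_i^l=\int_0^\infty\Big(1-\exp\Big(-\sum_{l:\,v_i^l>\tau}t_l\Big)\Big)\,d\tau.\tag{7}$$
The integral shows that $M_i$ is concave, with $M_i(0)=0$.

For $y\in\mathbb R_+^n$, let $Z(y)\subseteq V$ contain each $j$ independently with probability $1-e^{-y_j}$. The next lemma extends the Poisson clock argument of Calinescu et al. (2007) from one target to several.

**Lemma 1.** *Let $x^1,\dots,x^m\in P$ and $i\in[m]$. Order the indices $l$ by nondecreasing $v_i^l$, and let $y^{i,l}$ be the sum of $t_hx^h$ over the indices $h$ preceding $l$. Let $S^{i,l}$ be distributed as $Z(y^{i,l}+sx^l)$, with $s$ uniform in $[0,t_l]$. Then*
$$\mathbb E f_i\Big(Z\Big(\sum_l t_lx^l\Big)\Big)\ge M_i(t)-\sum_l t_l\,\mathbb E\operatorname{viol}_i(v^l,x^l,S^{i,l}).$$

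*Proof.* Put $G(y)=\mathbb E f_i(Z(y))$. Differentiation gives $\partial G/\partial y_j=\mathbb E\rho_j^i(Z(y))$. Hence $\phi(s)=G(y^{i,l}+sx^l)$ satisfies
$$\phi'(s)+\phi(s)\ge v_i^l-\mathbb E\operatorname{viol}_i\big(v^l,x^l,Z(y^{i,l}+sx^l)\big).$$
Multiplying by $e^{s-t_l}\le1$ and integrating over $[0,t_l]$, we obtain
$$\phi(t_l)\ge e^{-t_l}\phi(0)+(1-e^{-t_l})v_i^l-t_l\,\mathbb E\operatorname{viol}_i(v^l,x^l,S^{i,l}).$$
The expected maximum in (7), restricted to the indices up to $l$, obeys this recurrence with equality and no error term. Indeed, $v_i^l$ is the largest value so far. Since $G(0)\ge0$, induction completes the proof. ∎

The point $\sum_l t_lx^l$ does not depend on the order of summation, so every scenario can be analyzed in its own best order.

**Example 1.** Let $v^1=(1,c)$, $v^2=(c,1)$ and $t=(\frac12,\frac12)$, and suppose that no inequality is violated. Using $x^1$ alone, with weight 1, guarantees only $c^2\approx0.400$ in scenario 2. Averaging the two targets guarantees $c(1+c)/2\approx0.516$. Lemma 1 gives $(1-e^{-1/2})(1+ce^{-1/2})\approx0.544$ in both scenarios.

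### 2.2 A Delayed Constraint Generation Algorithm

Lemma 1 needs (6) only on the random sets $S^{i,l}$, so we can separate by sampling. This is an instance of the round-or-cut method (Carr et al., 2000), which Rohwedder and Zenklusen (2026) also apply to submodular maximization. The preliminary selection of valuable elements follows Udwani (2018).

We use the following bound of Chekuri et al. (2010). Suppose that $g$ is nonnegative, monotone and submodular, with marginals in $[0,1]$. If $Z$ includes elements independently and $\mu=\mathbb E g(Z)$, then
$$\Pr[g(Z)\le(1-\theta)\mu]\le e^{-\theta^2\mu/2}\qquad(\theta>0).\tag{8}$$

For $\varepsilon\in(0,1)$, set
$$\varepsilon'=\frac{\varepsilon}{3},\qquad \eta=\frac{\varepsilon'}{2\beta},\qquad d=\Big\lceil\frac{2}{\varepsilon'^2}\ln\frac{4m}{\varepsilon'}\Big\rceil,\qquad K(m,\varepsilon)=\frac{2md}{\varepsilon'}.$$
Thus $K(m,\varepsilon)=O(m\varepsilon^{-3}\log(2m/\varepsilon))$.

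**Algorithm 1.** The input consists of targets $v^1,\dots,v^m$, weights $t\in\Delta_\beta$ and an accuracy $\varepsilon$.

1. Put $\bar v_i=\max_l v_i^l$, and ignore the functions with $\bar v_i=0$. Replace $f_i$ by $\min\{f_i/\bar v_i,1\}$ and $v_i^l$ by $v_i^l/\bar v_i$.
2. Starting from $A=\emptyset$, add an element $j$ to $A$ as long as $\rho_j^i(A)>1/d$ for some $i$ and $j$.
3. For each $l$, let $x^l$ minimize $\|x\|_2^2$ over $P$, subject to the inequalities stored for master $l$ (initially none). If master $l$ is infeasible, return $l$.
4. Put $t'=(1-\varepsilon')t$ and draw $S=A\cup Z(\sum_l t'_lx^l)$. Return $S$ if $a(S)\le\beta b$ and $f_i(S)\ge M_i(t)-\varepsilon$ for all $i$.
5. For each pair $(i,l)$, draw $S^{i,l}$ as in Lemma 1, with weights $t'$. If $\operatorname{viol}_i(v^l,x^l,S^{i,l})>\eta$, store that inequality for master $l$. Go to Step 3.

**Proposition 1.** *If $\beta k\ge K(m,\varepsilon)$, then Algorithm 1 runs in expected polynomial time. In terms of the original data, it returns either*

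*(a) an index $l$ such that $v^l$ is not attainable, or*

*(b) a set $S$ with $a(S)\le\beta b$ and $f_i(S)\ge M_i(t)-\varepsilon\bar v_i$ for all $i$.*

*Proof.* Step 1 preserves monotonicity, submodularity and the attainability of each target. Correctness therefore follows from the validity of (6) and the test in Step 4. The masters are convex quadratic programs, which are solvable in polynomial time. It remains to bound the number of rounds.

Suppose that master $l$ receives an inequality and stays feasible, and that its solution changes from $x$ to $x'$. The coefficients of the inequality lie in $[0,1]$, so $\|x'-x\|_2\ge\eta/\sqrt n$. Since $x$ is the minimum-norm point of a convex set containing $x'$,
$$\|x'\|_2^2\ge\|x\|_2^2+\|x'-x\|_2^2\ge\|x\|_2^2+\eta^2/n.$$
Squared norms in $P$ are at most $n$. Each master therefore receives inequalities in at most $n^2/\eta^2+1$ rounds.

We claim that every round returns or stores an inequality with probability at least $\min\{\eta,\varepsilon'/4\}$. This is clear if some pair in Step 5 yields an inequality with probability above $\eta$. Otherwise every expected violation is at most $2\eta$, because violations are at most 1. By Lemma 1, concavity and $M_i\le1$, the set $S=A\cup Z$ of Step 4 satisfies
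$$\mathbb E f_i(S)\ge M_i(t')-2\eta\beta\ge M_i(t)-2\varepsilon'.$$
The function $d\,(f_i(A\cup\cdot)-f_i(A))$ has marginals in $[0,1]$ and mean at most $d$. By (8), the probability that $f_i(S)<M_i(t)-3\varepsilon'$ for some $i$ is at most $me^{-\varepsilon'^2d/2}\le\varepsilon'/4$.

Each addition in Step 2 raises $\sum_i f_i(A)\le m$ by more than $1/d$. Hence $|A|\le md$ and $a(A)\le mdb/k\le\varepsilon'\beta b/2$. Also, $\mathbb E a(Z)\le(1-\varepsilon')\beta b$. Markov's inequality gives $a(Z)\le(1-\varepsilon'/2)\beta b$ with probability at least $\varepsilon'/2$. Thus Step 4 returns with probability at least $\varepsilon'/4$. ∎

### 2.3 An Analysis of the Relative Variant

For $w\in\mathbb R_{>0}^m$ and $\sigma\in(0,1]$, consider the targets
$$v_l^l=w_l,\qquad v_i^l=\sigma w_l\quad(i\ne l).\tag{9}$$
If all $w_l$ are equal, uniform weights give $M_i(t)=\gamma_\sigma(m,\beta)w_i$. The next lemma shows that unequal values are never worse.

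**Lemma 2.** *For the targets (9), there is $t\in\Delta_\beta$ with $M_i(t)\ge\gamma_\sigma(m,\beta)\,w_i$ for all $i$.*

*Proof.* Write $\gamma=\gamma_\sigma(m,\beta)$ and $C_i=\{t\in\Delta_\beta:M_i(t)\ge\gamma w_i\}$. The lemma of Knaster et al. (1929) states that closed sets $C_1,\dots,C_m$ in a simplex have a common point, provided that every $t$ belongs to some $C_i$ with $t_i>0$. We verify this condition.

Let $J$ be the support of $t$. If $J=\{i\}$, then $M_i(t)=(1-e^{-\beta})w_i\ge\gamma w_i$. Otherwise $0<t_i<\beta$ for all $i\in J$. Put
$$p=\frac{\beta}{m},\qquad \bar w_i=\frac{\sum_{l\ne i}t_lw_l}{\beta-t_i}.$$
Condition on whether $i\in I$. When $i\notin I$, apply $1-e^{-z}\ge(z/T)(1-e^{-T})$, valid for $0\le z\le T=\beta-t_i$, to the integral (7) over the remaining indices. This gives
$$M_i(t)\ge(1-e^{-t_i})w_i+\sigma(e^{-t_i}-e^{-\beta})\bar w_i.$$
Since $\gamma=1-\sigma e^{-\beta}-(1-\sigma)e^{-p}$, it follows that
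$$\frac{M_i(t)}{w_i}-\gamma\ \ge\ \sigma(e^{-t_i}-e^{-\beta})\Big(\frac{\bar w_i}{w_i}-1\Big)+(1-\sigma)(e^{-p}-e^{-t_i}).\tag{10}$$

Multiply (10) by the positive number $t_i(\beta-t_i)/(e^{-t_i}-e^{-\beta})$ and sum over $i\in J$. The right-hand side becomes
$$\sigma\sum_{i\in J}\sum_{l\in J\setminus\{i\}}t_it_l\Big(\frac{w_l}{w_i}-1\Big)+(1-\sigma)\sum_{i\in J}(t_i-p)\,\chi(t_i),\tag{11}$$
where
$$\chi(s)=s\,\frac{\psi(s-p)}{\psi(s-\beta)},\qquad \psi(z)=\int_0^1e^{\theta z}\,d\theta=\frac{e^z-1}{z}.$$

The first sum in (11) is nonnegative, because $w_l/w_i+w_i/w_l\ge2$. The function $\psi$ is log-convex by Hölder's inequality. As $p\le\beta$, the function $\chi$ is nondecreasing on $[0,\beta]$. Therefore
$$\sum_{i\in J}(t_i-p)\chi(t_i)\ge\chi(p)\sum_{i\in J}(t_i-p)=\chi(p)(\beta-|J|p)\ge0.$$
Thus (11) is nonnegative, and the left-hand side of (10) is nonnegative for some $i\in J$. ∎

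**Theorem 1.** *Let $\sigma\in[c,1]$, $u\in\mathbb R_{>0}^m$ and $\beta k\ge K(m,\varepsilon/3)$. In expected polynomial time, one can find a single set $S$ with $a(S)\le\beta b$ such that*
$$\min_{i\in[m]}\frac{f_i(S)}{\alpha_i}\ge\big(\gamma_\sigma(m,\beta)-\varepsilon\big)\lambda(\alpha)\qquad\text{for every $\alpha$ with }\sigma u\le\alpha\le u.$$
*In particular, by (4), one can achieve $r(S)\ge(\gamma_c(m,\beta)-\varepsilon)r^*$ without being given any bounds.*

*Proof.* Rescale the functions so that $u=\mathbf 1$, and put $\varepsilon_0=\varepsilon/3$. For $\alpha\in[\sigma,1]^m$, let $\omega_i(\alpha)=\lambda(\alpha)\alpha_i$. Then $\sigma\omega_l(\alpha)\le\omega_i(\alpha)$ for all $i,l$. With $\lambda_0=\min_i\max_j f_i(\{j\})$, subadditivity gives $\omega_i(\alpha)\le n\lambda_0/\sigma$.

Start with $w_i=n\lambda_0/\sigma$ for all $i$. We maintain the invariants
$$w_i\ge(1-\varepsilon_0)\omega_i(\alpha),\qquad \sigma w_l\le w_i\qquad\text{for all }i,l,\alpha.\tag{12}$$
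If $\max_i w_i\le\lambda_0$, return a set containing a best singleton for each scenario. It costs at most $mb/k\le\beta b$ and satisfies $f_i(S)\ge w_i$, which suffices by (12).

Otherwise, form the targets (9). By Lemma 2 and concave maximization, find $t\in\Delta_\beta$ with $M_i(t)\ge(\gamma_\sigma(m,\beta)-\varepsilon_0)w_i$ for all $i$. Run Algorithm 1 with accuracy $\varepsilon_0$.

Suppose that it returns an index $l$. Then $w_l>\omega_l(\alpha)$ for every $\alpha$. If not, an optimal set $O$ for that $\alpha$ would attain $v^l$, since $f_l(O)\ge w_l$ and $f_i(O)\ge\omega_i(\alpha)\ge\sigma w_l$. Replace $w_l$ by $(1-\varepsilon_0)w_l$, and then each $w_i$ by $\min\{w_i,w_l/\sigma\}$. Both invariants are preserved, and we repeat. Before termination, every $w_l$ exceeds $\sigma\lambda_0$, so there are $O(m\varepsilon^{-1}\log(2n))$ calls.

Suppose that it returns a set $S$. By (12), $\bar v_i=w_i$. Hence
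$$f_i(S)\ge\big(\gamma_\sigma(m,\beta)-2\varepsilon_0\big)w_i,$$
and the first invariant gives $f_i(S)\ge(\gamma_\sigma(m,\beta)-\varepsilon)\lambda(\alpha)\alpha_i$. ∎

### 2.4 An Analysis of the Regret Variant

For Problem (3), different masters may guess different values of $R^*$. A master with a small guess also serves the scenarios with larger guesses, but the converse can fail. This accounts for the nested sums in (5).

**Theorem 2.** *If $\beta k\ge K(m,\varepsilon/7)$, then in expected polynomial time one can find $S$ with $a(S)\le\beta b$ and*
$$f_i(S)\ge\big(\delta(m,\beta)-\varepsilon\big)\alpha_i^*-R^*\qquad\text{for all }i.$$

*Proof.* Write $\delta=\delta(m,\beta)$ and $\varepsilon_0=\varepsilon/7$, and compute $u$ satisfying (4). For each $l$, list all pairs $(z,R)$ with
$$z\in\{(c+h\varepsilon_0)u_l:h=0,1,\dots\}\cap[0,u_l],\qquad R\in\{h\varepsilon_0u_i:i\in[m],\ h=0,\dots,\lceil1/\varepsilon_0\rceil\}.$$
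Sort each list by nonincreasing $\delta z-R$. The first remaining pair $(z_l,R_l)$ of list $l$ defines the target
$$v_l^l=(z_l-R_l)^+,\qquad v_i^l=(cu_i-R_l)^+\quad(i\ne l).$$
Relabel the scenarios so that $R_1\ge\dots\ge R_m$, and take $t$ that solves (5) to within $\varepsilon_0$. Run Algorithm 1 with accuracy $\varepsilon_0$. If it returns an index, delete the first pair of that list and repeat.

Let $\hat z_l$ be the largest listed value of $z$ not exceeding $\alpha_l^*$. Let $\hat R$ be the smallest listed value of $R$ that is at least $R^*$. An optimal set for (3) attains the target of $(\hat z_l,\hat R)$, so this pair is never deleted. After polynomially many calls, we therefore obtain a set $S$, and at that time
$$\delta z_i-R_i\ge\delta\hat z_i-\hat R\qquad\text{for all }i.$$

For $l>i$ we have $v_i^l\ge cz_i-R_i$, while $v_i^i\ge z_i-R_i$. Thus
$$\max_{l\in I}v_i^l\ge z_i\big(c\,\mathbf 1[I\cap\{i,\dots,m\}\ne\emptyset]+(1-c)\,\mathbf 1[i\in I]\big)-R_i.$$
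Taking expectations gives $M_i(t)\ge(\delta-\varepsilon_0)z_i-R_i$. Since $z_i,\bar v_i\le u_i$ and $\hat z_i\ge\alpha_i^*-\varepsilon_0u_i$,
$$f_i(S)\ge\delta\alpha_i^*-\hat R-3\varepsilon_0u_i.$$
If $R^*>u_i$, the claim for scenario $i$ is trivial. Otherwise $\hat R\le R^*+\varepsilon_0u_i$, and the total error is at most $4\varepsilon_0u_i\le\varepsilon\alpha_i^*$. ∎

**Example 2.** For $m=2$ and $\beta=1$, equating the two terms in (5) gives
$$\delta(2,1)=1-\frac{c+\sqrt{c^2+4}}{2e}\approx0.498.$$
In general, $c^2\le\delta(m,1)\le\gamma_c(m,1)$. The first inequality follows by taking $t_m=1$, and the second because some $t_i$ is at most $1/m$.

## 3 Matching Lower Bounds on a Class of Sensor Placement Problems

We call a task *hard* if both of the following hold.

- No randomized polynomial-time algorithm performs it on explicitly given weighted coverage functions, unless NP = RP.
- Every randomized algorithm that performs it through value oracles makes $2^{\Omega(n)}$ queries in the worst case.

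### 3.1 A Model for the Hard Instances

Any $m$ weighted coverage functions arise in the outbreak detection model of Leskovec et al. (2007), with scenario-dependent travel times as in Huang et al. (2023). Let $V$ be the candidate sensor sites. Give each function its own universe, whose points are equally likely contamination sources. Join a source to the sites that cover it, with travel time 1 in its own scenario and 3 in the others. Charge its weight as a penalty if it is undetected at time 2. The expected penalty reductions are then a common multiple of the given functions.

Our instances are assembled from two kinds of blocks.

**Definition 1.** Fix $\xi\in(0,1)$ and an integer $k$. A *block* is a monotone submodular function $g:2^W\to[0,1]$ with $g(\emptyset)=0$.

- It is *poor* if $g(S)\le1-e^{-|S|/k}+\xi$ for all $S$.
- It is *rich* if $g(S)\le|S|/k+\xi$ for all $S$, and some set $O$ of size $k$, its *witness*, has $g(O)=1$.

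The two kinds are known to be hard to distinguish. We need the stronger fact that one cannot even rule out a single candidate. The pruning argument below comes from the theory of selective and membership-comparable sets (Selman, 1979; Beigel et al., 1995; Ogihara, 1995). The oracle construction follows Nemhauser and Wolsey (1978).

**Lemma 3.** *Fix $m\ge2$ and $\xi$. The following task is hard. Given $m$ blocks with a common, sufficiently large $k$, of which one is rich and the others are poor, name a poor block with probability at least $1-2^{-k}$.*

*Proof. Coverage functions.* We use the theorem of Feige (1998) in the form stated by Kapralov et al. (2013, Section 2). For all fixed $c_0,\xi'>0$, given an integer $k$ and a family of equal-size subsets of a universe, it is NP-hard to distinguish the following cases:

- Some $k$ disjoint sets cover the universe.
- Any $s\le c_0k$ sets cover at most a fraction $1-(1-1/k)^s+\xi'$ of it.

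Instances with bounded $k$ are solved by enumeration, so $k$ may be assumed to exceed any constant. Take $c_0=\ln(1/\xi)$ and $\xi'=\xi/2$. The covered fraction is then a rich block for a satisfiable formula and a poor block for an unsatisfiable one. For $|S|>c_0k$, the bound defining a poor block is trivial.

Taking $N$ disjoint copies of an instance multiplies $k$ by $N$. This preserves richness, and it preserves poorness by concavity. Hence any $m$ formulas can be converted in polynomial time into blocks with a common $k$ that exceeds any given polynomial bound.

Suppose that a polynomial-time algorithm performs the task. We cut it off at its time bound, so that it names some index on every input. To decide a formula $\varphi$, keep a list of partial assignments, starting with the empty one. For each variable in turn, extend every assignment in both ways. While the list has at least $m$ members, convert $m$ of the residual formulas into blocks with $k\ge|\varphi|$, and delete the one that the algorithm names.

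A deletion can remove the last satisfiable member only if exactly one of the $m$ blocks is rich. In that case, it does so with probability at most $2^{-k}$. There are at most $m|\varphi|$ deletions, and the final assignments can be checked directly. Thus SAT belongs to RP.

*Value oracles.* Put $\xi'=\xi/2$ and $s_0=\lfloor\xi'k\rfloor$. Let $|W|=Ck$ for a large constant $C$. Define
$$\phi(s)=\begin{cases}(1-1/k)^s,&0\le s\le s_0,\\ (1-1/k)^{s_0}\big(1-(s-s_0)/k\big),&s_0\le s\le k.\end{cases}$$
This sequence is nonnegative, decreasing and convex. It satisfies $\phi(s)\le(1-1/k)^s$ and $\phi(k)\le\xi'$. For $O\subseteq W$ of size $k$ or $0$, put
$$g_O(S)=\min\Big\{1,\ \frac{1-\phi(|S\cap O|)\,(1-1/k)^{|S\setminus O|}}{1-\xi'}\Big\}.$$
The marginals of the numerator are nonincreasing and lie in $[0,1/k]$. Also, $\min\{1,z/(1-\xi')\}\le z+\xi'$. Thus $g_O$ is rich when $|O|=k$, and $g_\emptyset$ is poor for large $k$.

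We have $g_O(S)=g_\emptyset(S)$ unless $|S|<k\ln(1/\xi')$ and $|S\cap O|>s_0$. For a fixed $S$ of that size and a uniformly random $k$-set $O$, this has probability at most
$$\binom{|S|}{s_0}C^{-s_0}\le\Big(\frac{e|S|}{s_0C}\Big)^{s_0}\le2^{-s_0}.$$

Run an algorithm with $Q$ queries on $m$ copies of $g_\emptyset$. It names some index $q$ with probability at least $1/m$. Replacing block $q$ by a random $g_O$ changes the execution with probability at most $Q2^{-s_0}$. For some $O$, the algorithm therefore names the rich block with probability at least $1/m-Q2^{-s_0}$. This forces $Q=2^{\Omega(k)}$, and $n=mCk$. ∎

### 3.2 Results for a Cardinality Constraint

Take blocks $g_1,\dots,g_m$ on disjoint sets $W_1,\dots,W_m$, whose union is $V$. Write $g_l(S)$ for $g_l(S\cap W_l)$. Fix a rational $\sigma\in[c,1]$ and sets $J_i\subseteq[m]$ with $i\in J_i$. Define
$$h_i(S)=\sigma\Big(1-\prod_{l\in J_i}\big(1-g_l(S)\big)\Big)+(1-\sigma)g_i(S),$$
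$$H_i(t)=\sigma\Big(1-e^{-\sum_{l\in J_i}t_l}\Big)+(1-\sigma)(1-e^{-t_i}),\qquad \Gamma=\max_{t\in\Delta_\beta}\min_i H_i(t).$$

Each marginal of $h_i$ is a marginal of one block times a nonnegative, nonincreasing function of $S$. So $h_i$ is monotone and submodular. For coverage blocks, its first bracket is the fraction of tuples in a product universe that have a covered coordinate. Hence $h_i$ is a weighted coverage function of polynomial size for fixed $m$.

**Lemma 4.** *Suppose that block $q$ is rich with witness $O$, and that the other blocks are poor.*

*(i) We have $h_q(O)=1=\max_S h_q(S)$.*

*(ii) If $i\ne q$ and $q\in J_i$, then $h_i(O)=\sigma$, and $h_i(S)\le\sigma+m\xi$ whenever $|S|\le k$.*

*(iii) For fixed $\theta\ge4m\xi$, it is hard to find a random set $S$ with $|S|\le\beta k$ and $\mathbb E h_q(S)\ge\Gamma+\theta$, when $q$ is not given.*

*Proof.* Part (i) and the equality in (ii) are immediate. Put $t_l(S)=|S\cap W_l|/k$. As a function of the $m$ block values, $h_i$ has partial derivatives in $[0,1]$. Thus an error of $\xi$ in each block changes it by at most $m\xi$.

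For (ii), put $s=1-t_q(S)$, so that $\sum_{l\ne q}t_l(S)\le s$. Then
$$h_i(S)-m\xi\le\sigma(1-se^{-s})+(1-\sigma)(1-e^{-s})=1-e^{-s}(1-\sigma+\sigma s).$$
The log-concave function $e^{-s}(1-\sigma+\sigma s)$ takes its minimum over $[0,1]$ at an endpoint. That minimum is $\min\{1-\sigma,1/e\}=1-\sigma$, which proves (ii).

For (iii), we reduce from the task of Lemma 3. Run the supposed algorithm $\lceil2k/\theta^2\rceil$ times. If some output $S$ and block $l$ satisfy $g_l(S)>1-e^{-t_l(S)}+\xi$, then $l=q$, and we name any other block.

Otherwise, let $\bar t$ be the average of the vectors $t(S)$, and name an index $i$ that minimizes $H_i(\bar t)$. Since $\sum_l\bar t_l\le\beta$, we have $H_i(\bar t)\le\Gamma$. By concavity, the average of the values $h_q(S)$ is at most $H_q(\bar t)+m\xi$. So we can name $q$ only if this average is at most $\Gamma+\theta/4$. By Hoeffding's inequality, that has probability at most $2^{-k}$. ∎

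**Theorem 3.** *Fix $m\ge2$, $\beta\ge1$ and $\varepsilon\in(0,1)$. Under the constraint $|S|\le k$, it is hard to find a random set of size at most $\beta k$ with either of the following guarantees.*

*(a) $\mathbb E\,r(S)\ge(\gamma_\sigma(m,\beta)+\varepsilon)r^*$, where $\sigma\in[c,1]$ is fixed and bounds $\sigma u\le\alpha^*\le u$ are supplied. This holds even if $r^*\ge1-\varepsilon$.*

*(b) $\mathbb E f_i(S)\ge(\delta(m,\beta)+\varepsilon)\alpha_i^*-BR^*$ for all $i$, where $B\ge1$ is any constant.*

*Proof.* In (b), set $\sigma=c$. In both parts, build the functions $h_i$ with a rational parameter $\sigma'\in[\sigma,1]$ satisfying $\sigma'-\sigma\le\varepsilon/4$. This changes $\Gamma$ by at most $\varepsilon/4$. Take $\theta=\varepsilon/4$ and $\xi\le\varepsilon/(16m)$.

(a) Let $J_i=[m]$ and $f_i=h_i$. Some coordinate of every $t\in\Delta_\beta$ is at most $\beta/m$, so $\Gamma\le\gamma_\sigma(m,\beta)+\varepsilon/4$. By Lemma 4, $\alpha_q^*=1$, the vector $u=\mathbf 1$ gives valid bounds, and
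$$r^*\ge r(O)\ge\frac{\sigma'}{\sigma'+m\xi}\ge1-\varepsilon/8.$$
Since $h_q(S)\ge r(S)$, the guarantee implies $\mathbb E h_q(S)\ge\gamma_\sigma(m,\beta)+\varepsilon/2\ge\Gamma+\theta$. Now apply Lemma 4(iii).

(b) Let $J_i=\{i,\dots,m\}$, so that $\Gamma\le\delta(m,\beta)+\varepsilon/4$. Choose a positive rational $\kappa\le\varepsilon/(2B)$, require also $m\xi\le\kappa^m$, and put $f_i=\kappa^ih_i$.

The witness $O$ has no regret in scenario $q$. For $i<q$, its regret is at most $\kappa^im\xi\le\kappa^{q+1}$ by Lemma 4(ii). For $i>q$, its regret is at most $\kappa^i\le\kappa^{q+1}$. Thus $R^*\le\kappa^{q+1}$, while $\alpha_q^*=\kappa^q$. The guarantee for scenario $q$ gives
$$\mathbb E h_q(S)\ge\delta(m,\beta)+\varepsilon-B\kappa\ge\Gamma+\theta,$$
and Lemma 4(iii) applies again. ∎

**Corollary 1.** *Under a cardinality constraint, for all fixed $m\ge2$ and $\beta\ge1$, the thresholds of Problems (2) and (3) are $\gamma_c(m,\beta)$ and $\delta(m,\beta)$. For Problem (2), the ratio $c+\varepsilon$ is hard if $\beta<e\varepsilon m$. The ratio $1-\varepsilon$ is hard if $\beta<m(\ln(1/\varepsilon)-1)$.*

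*Proof.* Theorems 1 and 2 apply unless $k$ is bounded by a constant, in which case enumeration solves both problems. Theorem 3 matches their guarantees. The last two claims follow from $\gamma_c(m,\beta)\le c+\beta/(em)$ and $\gamma_c(m,\beta)\le1-e^{-1-\beta/m}$. ∎

If $\alpha^*$ is known and $k$ is large, Theorem 1 with $\sigma=1$ achieves the ratio $1-\varepsilon$ with $\beta=\ln(2/\varepsilon)$. For small $\varepsilon$, not knowing $\alpha^*$ therefore multiplies the required budget by about $m$.

These lower bounds also apply to the influence functions of He and Kempe (2016). Replace each universe point by a number of nodes equal to $N$ times its weight. Join the covering elements to these nodes by edges that have probability 1 in the point's scenario and 0 in the others. A seed set $S$ of size at most $\beta k$ then has influence within $\beta k$ of $Nf_i(S\cap V)$. This error is negligible for a suitable polynomial $N$.

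### 3.3 Results for a Knapsack Constraint

Theorem 1 covers knapsack constraints whose costs are small relative to the budget. When one element can use almost the whole budget, solutions can no longer be mixed, and the full second factor of $c$ is lost.

**Theorem 4.** *Fix $m\ge3$ and $\varepsilon\in(0,1)$, and allow arbitrary costs. In expected polynomial time, one can find $S\in\mathcal X$ with $r(S)\ge(c^2-\varepsilon)r^*$. It is hard to find $S\in\mathcal X$ with $r(S)\ge(c^2+\varepsilon)r^*$ with probability at least $2/3$.*

*Proof. The algorithm.* This is a standard partial enumeration (compare Chekuri et al., 2010; Mizrachi et al., 2019). Compute $u$ as in (4), and let $O$ be optimal for (1) with scaling $u$. Then $\lambda(u)\ge cr^*$, and we may assume $\lambda(u)>0$. Put $\varepsilon_0=\varepsilon/2$, $K=K(m,\varepsilon_0/3)$ and $\hat f_i=\min\{f_i/(\lambda(u)u_i),1\}$.

Build $A\subseteq O$ by adding elements of $O$ as long as one has a marginal above $\varepsilon_0/K$ for some $\hat f_i$. Then $|A|\le mK/\varepsilon_0$. Let $b'=b-a(A)$. Fewer than $K$ elements of $O\setminus A$ cost more than $b'/K$, and deleting them lowers each $\hat f_i(O)$ by at most $\varepsilon_0$.

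Enumerate all feasible sets $A$ of size at most $mK/\varepsilon_0$. For each, apply Theorem 1 with $\sigma=\beta=1$ and accuracy $\varepsilon_0$ to the functions $f_i(A\cup\cdot)$. Use the budget $b'$ and only the elements of cost at most $b'/K$, and add $A$ to the output. The best resulting set under the scaling $u$ satisfies
$$r(S)\ge\min_i\frac{f_i(S)}{u_i}\ge(c-\varepsilon_0)(1-\varepsilon_0)\lambda(u)\ge(c^2-\varepsilon)r^*.$$

*The lower bound.* Here $k\ge2$ denotes only the block parameter. Take blocks $g_1,g_2$, one rich and one poor, with $\xi$ small and rational. The ground set consists of two copies $N_i,L_i$ of each $W_i$, and two further elements $j_1,j_2$.

Elements of $N_i$ cost $k+1$, elements of $L_i$ cost 1, and $j_1,j_2$ each cost $k^2$. The budget is $k^2+k$. A feasible set containing $j_1$ or $j_2$ can contain in addition only elements of $L_1\cup L_2$, and at most $k$ of them.

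Choose a rational $\sigma\in[c,c+\xi]$. For $i=1,2$, put
$$f_i(S)=g_i(S\cap N_i)+\xi\big(\mathbf 1[j_i\in S]+\sigma\,g_{3-i}(S\cap L_{3-i})\big).$$
For $i\ge3$, put $f_i(S)=\mathbf 1[S\cap\{j_1,j_2\}\ne\emptyset]$.

Suppose that $g_1$ is rich; the other case is symmetric. Then $1\le\alpha_1^*\le1+2\xi$ and $\alpha_2^*\le c+3\xi$. The element $j_1$ together with the witness in $L_1$ is feasible, so
$$r^*\ge\min\Big\{\frac{\xi}{1+2\xi},\ \frac{\xi\sigma}{c+3\xi}\Big\}\ge\xi(1-5\xi).$$
A feasible set containing neither $j_1$ nor $j_2$ has $r(S)=0$. One containing $j_2$ has
$$r(S)\le f_1(S)=\xi\sigma\,g_2(S\cap L_2)\le\xi(c+\xi)^2.$$
For small $\xi$, every $(c^2+\varepsilon)$-approximate solution therefore contains $j_1$ and not $j_2$. A majority vote over $O(k)$ runs identifies the rich block with probability at least $1-2^{-k}$. Lemma 3, applied with two blocks, completes the proof. ∎

## 4 Conclusion

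We determined the approximation thresholds of the relative and regret variants of robust submodular maximization under a cardinality constraint, for every fixed number of scenarios and every enlargement of the budget. With the original budget, both fall below $1-1/e$ as soon as there are two scenarios, and both tend to $(1-1/e)^2$. Polynomially many submodular inequalities, generated for $m$ separate masters, suffice to approach them. The formula for $\gamma_\sigma$ also gives the exact worst-case benefit of solving the individual scenario problems more accurately.

For the relative variant, we leave open the exact thresholds for a knapsack constraint with two scenarios and for a matroid constraint with a fixed number of scenarios.
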